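\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Rea}{\operatorname{Re}}
\title{Ancestral Inference for Branching Processes in Random Environments with Subexponentially Many Replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the mean number of ancestors from $J$ independent branching processes in random environments that are observed only from generation $\tau$ onward. The existing theory requires $J$ to grow at least exponentially in $\tau$, and the normalized sample mean is known to fail otherwise. We construct an estimator that is consistent as soon as $J$ grows faster than every power of $\tau$, and we obtain Gaussian limits and confidence intervals under the same condition. It uses two generations, needs only a moment of order greater than one, and allows extinction. When the conditional offspring mean has a nonsingular law, the condition is also necessary for every estimator, even if the law of the environment is known. If in addition there are no deaths, the minimax error is $\exp\{-\Theta(K)\}$, where $K=\log J/\log(e+\tau/\log J)$.
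\end{abstract}

\section{Introduction}
In a quantitative polymerase chain reaction (PCR) experiment, or at the start of an epidemic, a population can be measured reliably only after it has grown for some time. The quantity of interest is often its initial size. Ancestral inference is the recovery of the mean initial size from the later generations of independent replicates. It was developed for Galton--Watson models with random effects by \citet{HV11}, and for branching processes in random environments (BPRE) by \citet{VL19} and \citet{JV25}. This paper determines how many replicates the problem requires.

\medskip
\noindent\textbf{Probability model:} A replicate starts from $Z_0$ ancestors, where $Z_0$ has law $\mu$ on $\{1,2,\dots\}$ and mean $m_A$. The environments $\zeta_0,\zeta_1,\dots$ are i.i.d.\ random probability laws on $\{0,1,\dots\}$, independent of $Z_0$. We set
\[
Z_{l+1}=\sum_{i=1}^{Z_l}\xi_{l,i},
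\]
where, given $Z_0$ and the environments, the $\xi_{l,i}$ are independent with law $\zeta_l$. Write $(\zeta,\xi)$ for a copy of $(\zeta_0,\xi_{0,1})$, and let $m=\E[\xi\mid\zeta]$ and $m^*=\E m$. The replicates $(Z_{l,j})_{l\ge0}$, $1\le j\le J$, are independent copies of this process, each with its own environments. We assume the following throughout.
\begin{itemize}
\item[(A1)] $\E\log m>0$, and $\E m^{-\eta}<\infty$ for some $\eta>0$.
\item[(A2)] $\E\xi^p<\infty$ and $\E Z_0^p<\infty$ for some $p>1$.
\end{itemize}
Two further conditions are used only where stated, the first for the limit distribution and the second for the lower bounds.
\begin{itemize}
\item[(A3)] $\sigma^2:=\mathbf{Var}(\log m)>0$.
\item[(A4)] The law of $m$ is not singular with respect to Lebesgue measure, and $\E[\xi^2\mid\zeta]<\infty$ almost surely.
\end{itemize}
The Beta--Bernoulli and Gamma--Poisson models of \citet{JV25} satisfy all four conditions.

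The data are the sizes of generations $\tau_n,\dots,n$ in $J_n\ge3$ replicates, where $1\le\tau_n<n$. We place no other restriction on $\tau_n$, so fixed starting points, moving windows and growing windows are all included. The index $n$ is often suppressed.

\subsection{The number of replicates}
\citet[Theorem 2.1]{JV25} divide the average observed population by an estimate of its expected growth. They prove that this estimator of $m_A$ is consistent and asymptotically normal when
\begin{equation}\label{old}
n/\log J_n\to0 .
\end{equation}
They assume that there are no deaths and, for normality, that $m$ and $Z_0$ have moments of order greater than four.

More recently, \citet{JV26} obtained the phase diagram of the same average when $m^*$ is known. They allow extinction and assume (A1)--(A3) with $p=\eta=2$. Let $\ell=\lim n^{-1}\log J_n$. The average converges to $m_A$ if $\ell$ exceeds the positive constant $\E[(m/m^*)\log(m/m^*)]$, and it converges to zero if $\ell$ is smaller. Gaussian limits begin at a second, larger value of $\ell$. Analogous transitions for sums of random exponentials and products appear in \citet{BBM05} and \citet{K09}. Thus averaging needs exponentially many replicates, because the expected population is carried by exponentially rare environments.

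\subsection{Our contributions}
We show that the exponential cost belongs to the average and not to the inference problem. With a different estimator, \eqref{old} can be replaced by
\begin{equation}\label{new}
\frac{\log(\tau_n+1)}{\log J_n}\to0 .
\end{equation}
For example, $J_n=n^{\log\log n}$ replicates suffice for any observation window. Theorem \ref{T1} gives consistency with an explicit error bound, and Theorem \ref{T2} gives asymptotic normality. Theorem \ref{T3} shows that under (A4) no estimator can improve on \eqref{new}, and that without deaths the error bound is optimal up to the constant in its exponent.

The estimator extrapolates complex moments of the population from orders near zero, which typical replicates determine, to order one. Summing the Taylor series of a logarithm through a zero-free region, after a logarithmic change of variable, is the interpolation method of \citet[Section 2.2]{B16}. See \citet{DT19} for the extrapolation of analytic functions from noisy values. The principle that each additional moment costs a power of the noise level is familiar from mixture models \citep{WY20,BBE26}. The lower bound uses the argument behind the zero--two law \citep{OS70,F76}.

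Section \ref{S2} states the results. Section \ref{S3} develops the probability bounds, Section \ref{S4} proves the theorems, and Section \ref{S5} discusses what remains open.

\section{Main Results}\label{S2}
For $B>1$, let $\mathcal A(B)$ be the set of ancestor laws with $\E Z_0^p\le B$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the law of $\zeta$ and on $\eta$, $p$ and $B$. Put
\[
Q=e+\frac{\tau}{\log J},\qquad K=\frac{\log J}{\log Q},\qquad\text{so that}\quad Q^K=J\ \text{ and }\ K\le\log J .
\]
Condition \eqref{new} is equivalent to $K_n\to\infty$, because $Q\le e+\tau$ and $\tau+1\le Q\log J$.

\subsection{Ancestral mean estimation}
We use the convention $0^s=0$ for every complex $s$, including $s=0$. Let
\[
M_l(s)=\E Z_l^s,\qquad L(s)=(\tau+1)\log M_\tau(s)-\tau\log M_{\tau+1}(s).
\]
Since $M_l(1)=m_A(m^*)^l$, we have $L(1)=\log m_A$. We shall prove that $L$ is analytic and bounded on a complex neighborhood of $[0,1]$, with a neighborhood and a bound that do not depend on $\tau$. It can therefore be recovered from its Taylor coefficients at zero.

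Take three disjoint groups of $J'=\lfloor J/3\rfloor$ replicates. Let $\hat M_\tau(s)$ be the average of $Z_{\tau,j}^s$ over the first group, and $\hat M_{\tau+1}(s)$ the average of $Z_{\tau+1,j}^s$ over the second. The third group is reserved for estimating the variance. Near $s=0$, define
\[
\hat L(s)=(\tau+1)\log\hat M_\tau(s)-\tau\log\hat M_{\tau+1}(s),
\]
using the branches that are real at zero. For a tuning parameter $\gamma\in(0,1)$, set
\[
\beta=\frac1{\log(1/\gamma)},\qquad \phi(w)=-\beta\log\{1-(1-\gamma)w\},
\]
so that $\phi(0)=0$ and $\phi(1)=1$. For $f$ analytic near zero, let $f_k$ be the coefficient of $w^k$ in $f(\phi(w))$. For real $t\ge0$, define
\[
T_tf=\sum_{k\ge0}\min\{1,(t+1-k)^+\}\,f_k .
\]
This equals $f_0+\dots+f_t$ at integers $t$ and is linear in between. Our estimator is
\begin{equation}\label{est}
\hat m_A(t)=\exp(T_t\hat L).
\end{equation}
We set it equal to one if $\hat M_\tau(0)\hat M_{\tau+1}(0)=0$. It is an explicit function of the surviving proportions and of finitely many sample moments of the log population sizes.

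\begin{theorem}\label{T1}
Let $\mu\in\mathcal A(B)$. There is a constant $\gamma_0>0$, depending only on the same quantities as $C$, such that for all $\gamma\le\gamma_0$ and all $J,\tau$ with $K\ge30$,
\[
\PP\left(|\log\hat m_A(K/10)-\log m_A|>C\gamma^{-1}e^{-\gamma K/40}\right)\le CJ^{-0.09}.
\]
In particular, if \eqref{new} holds and $\gamma=K_n^{-1/2}$, then $\hat m_A(K_n/10)\xrightarrow{p}m_A$ in every model satisfying (A1) and (A2).
\end{theorem}

For the limit distribution we continue the series until its estimated standard error reaches a prescribed level $\omega_n$. Let $\tilde M_l(s)$, for $l=\tau,\tau+1$, be the average of $Z_{l,j}^s$ over the third group. Let $\tilde V_l(t)$ be the average over that group of
\[
\bigl\{T_t\bigl[s\mapsto Z_{l,j}^s/\tilde M_l(s)-1\bigr]\bigr\}^2,
\]
with $\tilde V_l=0$ if $\tilde M_l(0)=0$. Define
\[
\hat v(t)^2=\frac{(\tau+1)^2\tilde V_\tau(t)+\tau^2\tilde V_{\tau+1}(t)}{J'},\qquad
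\hat t_n=\min\bigl\{1.1K,\ \inf\{t\ge0:\hat v(t)\ge\omega_n\}\bigr\}.
\]

\begin{theorem}\label{T2}
Let (A3) and \eqref{new} hold, and suppose that $\log J_n=o(\tau_n)$. Choose deterministic sequences $\gamma=\gamma_n$ and $\omega_n\to0$ such that, for large $n$,
\[
\min(K_n,Q_n)^{-1/2}\le\gamma_n\le\gamma_0,\qquad \omega_n\ge e^{-\gamma_nK_n/5}.
\]
Then $\PP(\hat v(\hat t_n)=\omega_n)\to1$, and
\[
\frac{\hat m_A(\hat t_n)-m_A}{\omega_n\,\hat m_A(\hat t_n)}\xrightarrow{d}N(0,1).
\]
\end{theorem}

\begin{remark}
The choices $\gamma_n=\min(K_n,Q_n)^{-1/2}$ and $\omega_n=e^{-\gamma_nK_n/5}$ require no knowledge of the model. A fixed $\gamma\le\gamma_0$ allows $\omega_n=e^{-cK_n}$.

The condition $\log J_n=o(\tau_n)$ only singles out the subexponential regime. Whenever $\tau_n\to\infty$ and \eqref{new} holds, it can be arranged by keeping at most $\lceil e^{\sqrt{\tau_n}}\rceil$ replicates. If $\tau$ is fixed and $p\ge2$, the delta method shows that $\hat M_\tau(1)^{\tau+1}/\hat M_{\tau+1}(1)^\tau$ is asymptotically normal at rate $\sqrt J$.
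\end{remark}

\begin{remark}[Relative quantitation]
In PCR one observes $aZ_{l,j}$ for an unknown constant $a$. This adds $s\log a$ to $\hat L(s)$. If a target and a calibrator share $a$ and are analyzed with the same $t$ and $\gamma$, the added term cancels in the ratio of their estimates. The ratio of their ancestral means is therefore consistently estimated under \eqref{new}.
\end{remark}

\subsection{Optimality}
In this subsection an estimator may use the law of $\zeta$ and all of the data $\{Z_{l,j}:l\ge\tau,\ j\le J\}$.

\begin{theorem}\label{T3}
Let (A4) hold.
\begin{itemize}
\item[(i)] For every integer $k\ge1$ there are two ancestor laws, with finite $p$th moments and different means, such that the total variation distance between the corresponding laws of the data is at most $C_kJ\tau^{-k/2}$ for all $J$ and $\tau$. Here $C_k$ may depend on $k$.
\item[(ii)] If $\PP(\xi=0)=0$, then for all $J\ge3$ and $\tau\ge1$, every estimator $\check m$ satisfies
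\[
\sup_{\mu\in\mathcal A(B)}\PP\left(|\check m-m_A|\ge ce^{-CK}\right)\ge\frac14 .
\]
\end{itemize}
\end{theorem}

Define the minimax error $\mathcal R(J,\tau)$ as the infimum of those $x>0$ for which some estimator satisfies $\sup_{\mu\in\mathcal A(B)}\PP(|\check m-m_A|>x)\le1/5$.

\begin{corollary}\label{C}
Let (A4) hold. There is a sequence of estimators that is consistent for every ancestor law with finite $p$th moment if and only if \eqref{new} holds. If also $\PP(\xi=0)=0$, then for all $J\ge3$ and $\tau\ge1$,
\[
ce^{-CK}\le\mathcal R(J,\tau)\le Ce^{-cK}.
\]
\end{corollary}

In the latter setting, a small fixed accuracy $x$ costs $\tau^{\Theta(\log(1/x))}$ replicates as $\tau\to\infty$.

\section{Probability Bounds and Convergence Rates}\label{S3}
Let $P$ be the transition matrix of the Markov chain $(Z_l)$, and let $\PP_k$ and $\E_k$ refer to $Z_0=k$. Jensen's inequality gives
\begin{equation}\label{mom}
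\E_kZ_l^p\le k^p(\E\xi^p)^l .
\end{equation}

\subsection{Complex moments}
Put $\lambda(s)=\E m^s$, which is analytic for $-\eta<\Rea s<p$. Let $D_\delta$ be the closed $\delta$-neighborhood of $[0,1]$ in the complex plane.

The ratio $M_l(s)/\lambda(s)^l$ has been studied for real $s$ by \citet{HL12} and \citet[Proposition 4.1]{JV26}, and for imaginary $s$ by \citet{BD22}. For harmonic moments see \citet{GLM17}. We need a zero-free complex region containing all of $[0,1]$, uniformly in $l$ and $\mu$, and we give a direct proof. In this subsection we may assume $p\le2$.

\begin{lemma}\label{L1}
There is $\epsilon>0$ such that $\lambda(-\epsilon)<1$ and
\[
|\E_kZ_1^s-k^s\lambda(s)|\le Ck^{\Rea s-2\epsilon}\qquad(k\ge1,\ s\in D_\epsilon).
\]
\end{lemma}
\begin{proof}
Let $X=Z_1/k$. The inequality of \citet{BE65} states that $\E|\sum Y_i|^p\le2\sum\E|Y_i|^p$ for independent centered variables. Applied conditionally on $\zeta_0$, it gives $\E_k|X-m|^p\le Ck^{1-p}$, where $m$ is the mean of $\zeta_0$. Set $a=(p-1)/(4p)$ and
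\[
A=\{m\ge2k^{-a},\ |X-m|\le k^{-3a}\}.
\]
Markov's inequality gives $\PP_k(A^c)\le Ck^{-b}$ with $b=a\min(\eta,p)$. Take $\epsilon\le\min\{(p-1)/2,\eta/p\}$.

On $A$, the segment between $X$ and $m$ lies in $[k^{-a},m+1]$. Hence $|X^s-m^s|\le2k^{-3a}(k^{2a}+m+1)$, and $A$ contributes at most $Ck^{-a}$ to $\E_k|X^s-m^s|$.

Since $X=0$ or $X\ge1/k$, we always have
\[
|X^s|+|m^s|\le k^\epsilon+m^{-\epsilon}+X^{1+\epsilon}+m^{1+\epsilon}.
\]
With $p_1=2p/(p+1)>1$, the right side has $L^{p_1}$ norm at most $Ck^\epsilon$. By H\"older's inequality, $A^c$ contributes at most $Ck^{\epsilon-b(1-1/p_1)}$. Both contributions are at most $Ck^{-2\epsilon}$ if $\epsilon$ is small. Finally, $\lambda(-\epsilon)<1$ for small $\epsilon$ because $\lambda'(0)=\E\log m>0$.
\end{proof}

\begin{lemma}\label{L2}
There is $a\in(0,1)$ such that $\E_kZ_l^{-\epsilon}\le Ck^{-\epsilon}a^l$ for all $k\ge1$ and $l\ge0$.
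\end{lemma}
\begin{proof}
Let $V(k)=k^{-\epsilon}$, with $V(0)=0$. By Lemma \ref{L1}, $PV\le CV$ everywhere, and $PV\le bV$ outside a set $F=\{1,\dots,k_0\}$, for some $b<1$. Let $T\ge0$ be the hitting time of $F$. Induction gives $\E_k[V(Z_i);T\ge i]\le b^iV(k)$. In particular, $\PP_k(T=i)\le k_0^\epsilon b^iV(k)$.

Every positive state is transient. Indeed, either absorption at zero is possible in one step, or the chain is nondecreasing and $\PP(\xi>1)>0$. Hence $d_l:=\max_{k\in F}P^lV(k)\to0$. By the strong Markov property,
\[
P^lV(k)\le V(k)\Bigl(b^l+k_0^\epsilon\sum_{i=0}^lb^id_{l-i}\Bigr).
\]
The bracket tends to zero. So $P^lV\le V/2$ for some $l$, and iteration proves the lemma.
\end{proof}

\begin{lemma}\label{L3}
There are $\delta>0$ and $\rho\in(0,1)$ such that, for all $\mu\in\mathcal A(B)$ and $l\ge0$,
\[
M_l(s)=\exp\{l\log\lambda(s)+g_l(s)\}\qquad(s\in D_\delta).
\]
Here $\log\lambda$ and $g_l$ are analytic on $D_\delta$ and real on the real axis, and
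\[
|g_l|\le C,\qquad |g_{l+1}-g_l|\le C\rho^l .
\]
\end{lemma}
\begin{proof}
Let $u\in[0,1]$. Jensen's inequality gives $\lambda(u)\ge1$ and, after conditioning on the environments, $\E_kZ_l^u\le k^u\lambda(u)^l$. Apply H\"older's inequality between the exponents $-\epsilon$ and $u$, with weight $\epsilon/(u+\epsilon)$ on the first. By Lemma \ref{L2},
\[
\E_kZ_l^{u-\epsilon}\le Ck^{u-\epsilon}\rho^{2l}\lambda(u)^l,\qquad\text{where }\rho^2=a^{\epsilon/(1+\epsilon)}.
\]
Choose $\delta_1<\epsilon$ so that $|\lambda(s)|\ge\rho\lambda(u)$ and $\Rea\lambda(s)\ge1/2$ whenever $u\in[0,1]$ and $|s-u|\le\delta_1$. Put $H_l^{(k)}(s)=\lambda(s)^{-l}\E_kZ_l^s$. For such $s$ and $u$, Lemma \ref{L1} and the Markov property give
\begin{equation}\label{inc}
|H_{l+1}^{(k)}(s)-H_l^{(k)}(s)|\le C|\lambda(s)|^{-l-1}\E_kZ_l^{u-\epsilon}\le Ck^{u-\epsilon}\rho^l .
\end{equation}
The function $H_l=M_l/\lambda^l$ is analytic on $D_{\delta_1}$ by \eqref{mom}. Averaging \eqref{inc} over $\mu$ shows that $|H_{l+1}-H_l|\le C\rho^l$ there. Since $|H_0|\le B$, we also have $|H_l|\le C$.

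Next we bound $H_l$ from below on $[0,1]$. Summing \eqref{inc} gives $H_l^{(k)}(u)\ge k^u(1-Ck^{-\epsilon})$. Fix $k_1$ so that this is at least $1/2$ when $k=k_1$. The population is the sum of the lineages of its ancestors, and $x\mapsto x^u$ is nondecreasing and subadditive on $\{0,1,\dots\}$. Therefore
\[
H_l(u)\ge H_l^{(1)}(u)\ge\frac{H_l^{(k_1)}(u)}{k_1}\ge\frac1{2k_1}.
\]
Cauchy's estimate bounds $H_l'$ uniformly on $D_{\delta_1/2}$. Hence $\Rea H_l\ge1/(4k_1)$ on some $D_\delta$ that does not depend on $l$ or $\mu$. The principal logarithm $g_l=\log H_l$ has the required properties.
\end{proof}

We record two consequences. First, the terms involving $\log\lambda$ cancel in $L$, so
\begin{equation}\label{Lb}
L=g_\tau-\tau(g_{\tau+1}-g_\tau),\qquad \sup_{D_\delta}|L|\le C .
\end{equation}
Second, Taylor's theorem gives real numbers $b_l$ such that, for $|s|\le\delta/2$,
\begin{equation}\label{tay}
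\log M_l(s)=g_l(0)+b_ls+\tfrac12l\sigma^2s^2+O(l|s|^3+|s|^2).
\end{equation}

\subsection{Bias and sampling error}
We take $\gamma_0\le1/2$ small enough that $16\beta\le\delta$ for $\gamma\le\gamma_0$. It is reduced once more in Lemma \ref{L5}.

\begin{lemma}\label{L4}
For $\gamma\le\gamma_0$ and $t\ge0$, we have $|T_tL-\log m_A|\le C\gamma^{-1}e^{-\gamma t/4}$.
\end{lemma}
\begin{proof}
Let $R=1+\gamma/2$. For $|w|\le R$, the number $1-(1-\gamma)w$ has positive real part and modulus in $[\gamma/2,2]$. Thus
\[
-\beta\log2\le\Rea\phi(w)\le1+\beta\log2,\qquad|\operatorname{Im}\phi(w)|\le\pi\beta/2,
\]
and so $\phi(w)\in D_{2\beta}\subset D_\delta$. By \eqref{Lb} and Cauchy's estimate, the coefficients $L_k$ of $L\circ\phi$ satisfy $|L_k|\le CR^{-k}$. Their sum is $L(1)=\log m_A$. The error is at most $C\sum_{k>t}R^{-k}$, and $\log R\ge\gamma/4$.
\end{proof}

Set
\[
h=\beta Q^{-1/2},\qquad r=Q^{-1/2}/4,\qquad A_t=2r^{-t-1}.
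\]
For $|w|\le r$ we have $|\phi(w)|\le2\beta r=h/2$. Cauchy's formula therefore gives, for $f$ analytic on $|s|\le h$,
\begin{equation}\label{Tb}
|T_tf|\le\frac{A_t}{2\pi}\int_0^{2\pi}|f(\phi(re^{i\theta}))|\,d\theta .
\end{equation}
For $l\in\{\tau,\tau+1\}$, let $\Psi_l(s)=Z_l^s/M_l(s)$ and $\Delta_l=\hat M_l/M_l-1$. Let $\Omega$ be the event that $|\Delta_l(s)|\le J^{-0.45}$ for both values of $l$ and all $|s|\le h$. Define $\tilde\Omega$ in the same way from $\tilde M_l$.

\begin{lemma}\label{L5}
If $\gamma_0$ is small enough, then for $\gamma\le\gamma_0$ and $l\in\{\tau,\tau+1\}$,
\[
\sup_{|s|\le2h}\E|\Psi_l(s)|^4\le CJ^{0.01},\qquad \PP(\Omega^c)+\PP(\tilde\Omega^c)\le CJ^{-0.09}.
\]
\end{lemma}
\begin{proof}
We have $\E|\Psi_l(s)|^4=M_l(4\Rea s)/|M_l(s)|^4$. The linear terms of \eqref{tay} cancel in this ratio, so it is at most $Ce^{C\tau h^2}$. Since $\tau h^2\le\beta^2\log J$, the first bound holds once $\beta$ is small.

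It follows that $\E|\Delta_l(s)|^2\le CJ^{-0.99}$ for $|s|=2h$. By Cauchy's formula, $\sup_{|s|\le h}|\Delta_l(s)|$ is at most twice the average of $|\Delta_l|$ over that circle. The supremum thus has second moment at most $CJ^{-0.99}$, and Markov's inequality applies. The same argument works for $\tilde M_l$.
\end{proof}

On $\Omega$, for $|s|\le h$,
\begin{equation}\label{dec}
\hat L-L=(\tau+1)\log(1+\Delta_\tau)-\tau\log(1+\Delta_{\tau+1}).
\end{equation}

\subsection{Loss of information over generations}
The next two lemmas show that, under (A4), a shift of the starting time is hard to detect from late generations.

\begin{lemma}\label{L6}
Under (A4), there are positive integers $q,l_0,z_0$ and a number $\alpha>0$ such that
\begin{equation}\label{ov}
\sum_y\min\{P^{ql_0}(z,y),P^{q(l_0+1)}(z,y)\}\ge\alpha\qquad(z\ge z_0).
\end{equation}
\end{lemma}
\begin{proof}
Consider a nondegenerate environment $\zeta$ with finite variance and maximal span $d$, supported on $b+d\mathbb Z$, where $0\le b<d$. Gnedenko's local limit theorem \citep[Chapter VII]{P75} gives an integer $i_0$ such that
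\begin{equation}\label{llt}
\zeta^{*z}(y)\ge\frac1{i_0\sqrt z}\quad\text{whenever } z\ge i_0,\quad y\equiv bz\!\!\pmod d,\quad|y-zm|\le\sqrt z .
\end{equation}
Degenerate environments have integer means, and there are countably many triples $(d,b,i_0)$. By (A4), we can fix a triple with the following property. If $G$ is the set of environments satisfying \eqref{llt}, then the absolutely continuous part of $\PP(\zeta\in G,\ m\in\cdot)$ has a nonzero density $f$. Consequently, for $z\ge i_0$ and $y\equiv bz\pmod d$,
\begin{equation}\label{one}
P(z,y)\ge\frac1{i_0\sqrt z}\int_{|x-y/z|\le z^{-1/2}}f(x)\,dx .
\end{equation}

Fix $l$ and $x_1,\dots,x_l>0$, and put $x_0=1$ and $y_0=z$. Let $y_i=y_i(z,x_i)$ be the least integer that is at least $zx_i$ and is congruent to $b^iz$ modulo $d$. Each value of $y_i$ corresponds to an interval of $x_i$ of length at most $d/z$. Hence
\[
zP^l(z,y_l)\ge d^{1-l}\int\prod_{i=1}^l zP(y_{i-1},y_i)\,dx_1\cdots dx_{l-1}.
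\]
As $z\to\infty$, we have $y_{i-1}\sim zx_{i-1}$ and $y_i/y_{i-1}=x_i/x_{i-1}+O(1/z)$. If $x_i/x_{i-1}$ is a Lebesgue point of $f$, then \eqref{one} gives
\[
\liminf_{z\to\infty}zP(y_{i-1},y_i)\ge\frac{2f(x_i/x_{i-1})}{i_0x_{i-1}} .
\]
Let $f^{(l)}$ be the density of the $l$-fold multiplicative convolution of $f(x)\,dx$. By Fatou's lemma there is $c_l>0$ with
\begin{equation}\label{fat}
\liminf_{z\to\infty}zP^l(z,y_l(z,x))\ge c_lf^{(l)}(x)\quad\text{for almost every }x>0 .
\end{equation}

Choose an even $q\ge2$ with $b^{2q}\equiv b^q\pmod d$. This is possible because the powers of $b$ are eventually periodic modulo $d$. Then $y_{ql}(z,x)$ is the same for all $l\ge1$.

Let $g$ be the density of the image of $f(x)\,dx$ under the logarithm. The convolution $g*g$ dominates the nonzero continuous function $(g\wedge1)*(g\wedge1)$, so it is positive on an interval $(u,u')$. Hence $g^{*ql}$ is positive on $(qlu/2,qlu'/2)$. For large $l_0$, the intervals for $l=l_0$ and $l=l_0+1$ intersect, and so
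\[
\int\min\{f^{(ql_0)},f^{(q(l_0+1))}\}\,dx>0 .
\]
The sum in \eqref{ov} is at least
\[
\frac1d\int_0^\infty\min\bigl\{zP^{ql_0}(z,y_q(z,x)),\ zP^{q(l_0+1)}(z,y_q(z,x))\bigr\}\,dx .
\]
By \eqref{fat} and Fatou's lemma, this has a positive lower limit as $z\to\infty$.
\end{proof}

If $\PP(\xi=0)=0$, let $S=\{z_0,z_0+1,\dots\}$. Otherwise let $S=\{0,1,\dots\}$. In both cases the chain cannot leave $S$. In the second case, both transition laws in \eqref{ov} give mass at least $\PP(\xi=0)^{z_0}$ to zero when $z<z_0$. After decreasing $\alpha$, we may therefore assume that \eqref{ov} holds on all of $S$.

Let $\Pi$ be the restriction of $P^q$ to $S$. We write $\|\cdot\|$ for the $\ell^1$ norm of a signed measure and for the supremum of the absolute row sums of a matrix.

\begin{lemma}\label{L7}
Under (A4), there is a constant $C_1$ such that, for every signed measure $\nu_0$ on $S$ and all $k,\tau\ge1$,
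\[
\|\nu_0(I-\Pi)^kP^\tau\|\le\|\nu_0\|\,(C_1k/\tau)^{k/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{ov}, we can write $\Pi^{l_0}=U+V_0$ and $\Pi^{l_0+1}=U+V_1$, where the matrices are nonnegative and $U$ has row sums $\alpha$. Put $\Lambda=(I+\Pi)/2$ and $V=(V_0\Pi+V_1)/2$. Averaging the two resulting expressions for $\Pi^{l_0+1}$ gives
\[
\Pi^{l_0+1}=U\Lambda+V,
\]
where $V$ has row sums $1-\alpha$. Since $\Lambda$ commutes with $\Pi$, induction on $i$ gives
\[
\Pi^{(l_0+1)i}=\sum_{j=0}^iW_{i,j}\Lambda^j,
\]
with $W_{i,j}$ nonnegative and having row sums $\binom ij\alpha^j(1-\alpha)^{i-j}$. The induction step inserts $\Pi^{l_0+1}=U\Lambda+V$ between $W_{i,j}$ and $\Lambda^j$.

Unimodality of the binomial coefficients gives
\[
\|\Lambda^j(I-\Pi)\|\le2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}} .
\]
If $Y$ is binomial with parameters $i$ and $\alpha$, then $\E(Y+1)^{-1}\le\{\alpha(i+1)\}^{-1}$. Taking $i=\lfloor l/(l_0+1)\rfloor$ and using Jensen's inequality, we obtain
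\[
\|\Pi^l(I-\Pi)\|\le C/\sqrt{l+1}\qquad(l\ge0).
\]
Finally, take $l=\lfloor\tau/(qk)\rfloor$ and write $(I-\Pi)^kP^\tau=\{\Pi^l(I-\Pi)\}^kP^{\tau-qkl}$.
\end{proof}

\section{Proofs of Main Results}\label{S4}
\subsection{Proof of Theorem \ref{T1}}
Take $t=K/10$. Since $Q\ge e$, we have $r^{-1}=4Q^{1/2}\le Q^2$, and hence $A_t\le2J^{1/5+2/K}$. Also $\tau\le Q\log J=J^{1/K}\log J$. For $K\ge30$, \eqref{Tb} and \eqref{dec} give, on $\Omega$,
\[
|T_t\hat L-T_tL|\le C\tau A_tJ^{-0.45}\le CJ^{-0.15}\log J\le Ce^{-K/10}.
\]
The stated inequality now follows from Lemmas \ref{L4} and \ref{L5}.

Under \eqref{new}, both $K_n$ and $J_n$ tend to infinity. Thus $\gamma=K_n^{-1/2}$ is eventually below $\gamma_0$, and the error bound $C\sqrt{K_n}\,e^{-\sqrt{K_n}/40}$ tends to zero. \qed

\subsection{Proof of Theorem \ref{T2}}
Here both $K$ and $Q$ tend to infinity. Consequently $\tau$, $r^{-1}$, $4^K$ and $\omega_n^{-1}$ are all $J^{o(1)}$. Uniformly for $t\le1.1K$,
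\begin{equation}\label{At}
A_t\le J^{t/(2K)+o(1)}\le J^{0.55+o(1)}.
\end{equation}
Define the real centered variables $G_l(t)=T_t(\Psi_l-1)$, and put
\[
v(t)^2=\frac{(\tau+1)^2\E G_\tau(t)^2+\tau^2\E G_{\tau+1}(t)^2}{J'} .
\]
We show that $\hat v$ estimates $v$, locate $\hat t_n$, and then linearize the estimator.

\medskip\noindent\emph{Estimation of the variance.} The quantity $\E G_l(t)^2$ is obtained by applying $T_t$ in each variable to
\[
\Gamma_l(s,s')=\frac{M_l(s+s')}{M_l(s)M_l(s')}-1=\E[\Psi_l(s)\Psi_l(s')]-1 .
\]
Likewise, $\tilde V_l(t)$ is obtained from the same ratio with $\tilde M_l$ in place of $M_l$. On $\tilde\Omega$, Lemma \ref{L5} shows that the two ratios differ by at most $CJ^{0.01-0.45}$ when $|s|,|s'|\le h/2$. Applying \eqref{Tb} twice and using \eqref{At}, we obtain on $\tilde\Omega$
\begin{equation}\label{vv}
\sup_{t\le1.1K}|\hat v(t)^2-v(t)^2|\le J^{-1+1.1-0.44+o(1)}=o(\omega_n^2).
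\end{equation}

\medskip\noindent\emph{Location of $\hat t_n$.} By \eqref{Tb}, \eqref{At} and Lemma \ref{L5},
\begin{equation}\label{small}
\sup_{t\le0.9K}v(t)^2\le J^{-1+0.9+0.01+o(1)}=o(\omega_n^2).
\end{equation}
To see that $v$ becomes large before $1.1K$, let $a_k$ be the second moment of the coefficient of $w^k$ in $\Psi_\tau(\phi(w))$. By Parseval's identity, for small $x$ the sum $F(x)=\sum_ka_kx^k$ is the average of $\E|\Psi_\tau(\phi(w))|^2$ over $|w|=\sqrt x$. By \eqref{tay},
\[
\log\E|\Psi_\tau(s)|^2=\tau\sigma^2|s|^2+O(1+\tau|s|^3).
\]
Moreover, $\phi(w)=\beta(1-\gamma)w\{1+O(|w|)\}$, uniformly in $\gamma$. Put
\[
\kappa=1.05K,\qquad x_0=\frac{\kappa}{\tau\sigma^2\beta^2(1-\gamma)^2}.
\]
We have $\tau/K=(Q-e)\log Q$, and $\gamma\ge Q^{-1/2}$ gives $\beta\ge2/\log Q$. Therefore $x_0^{-1}\ge cQ/\log Q\to\infty$. It follows that, for each fixed $y>0$,
\[
\log F(yx_0)=\kappa y+o(\kappa).
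\]

The probability weights $a_kx_0^k/F(x_0)$ thus have generating function $\exp\{\kappa(y-1)+o(\kappa)\}$. By Markov's inequality, their total mass on $\{k\ge y\kappa\}$ for $y>1$, or on $\{k\le y\kappa\}$ for $y<1$, is at most
\[
\exp\{\kappa(y-1-y\log y)+o(\kappa)\}\to0 .
\]
For large $n$, at least half of the mass lies in $[1.02K,1.08K]$. Some integer $k$ in this interval then has $a_kx_0^k\ge F(x_0)/(2K)\ge1$, whence
\[
a_k\ge(cQ/\log Q)^{1.02K}=J^{1.02-o(1)}.
\]
Since $a_k=\E\{G_\tau(k)-G_\tau(k-1)\}^2$, we get $v(k)+v(k-1)\ge(a_k/J')^{1/2}\to\infty$.

Combine this with \eqref{vv}, \eqref{small} and the continuity of $\hat v$. For large $n$, on $\tilde\Omega$,
\begin{equation}\label{loc}
0.9K\le\hat t_n\le1.1K,\qquad\hat v(\hat t_n)=\omega_n,\qquad v(\hat t_n)=\omega_n\{1+o(1)\},
\end{equation}
where the error term has a deterministic bound.

\medskip\noindent\emph{Linearization.} Let $Y(t)=T_t\{(\tau+1)\Delta_\tau-\tau\Delta_{\tau+1}\}$. On $\Omega$, for $0.9K\le t\le1.1K$, \eqref{dec}, \eqref{Tb} and Lemma \ref{L4} give
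\[
|\log\hat m_A(t)-\log m_A-Y(t)|\le C\tau A_tJ^{-0.9}+C\gamma^{-1}e^{-0.225\gamma K}.
\]
The first term is at most $J^{-0.35+o(1)}$. The second is at most $C\omega_n\sqrt K\,e^{-\sqrt K/40}$. Both are $o(\omega_n)$.

For fixed $t$, $Y(t)$ is a sum of $2J'$ independent centered variables with total variance $v(t)^2$. By \eqref{Tb} and Lemma \ref{L5}, the sum of their third absolute moments is at most
\[
CJ^{-2}\tau^3A_t^3J^{0.01}\le J^{-0.34+o(1)}=o(\omega_n^3).
\]
These variables are independent of the third group, which determines $\hat t_n$ and $\tilde\Omega$. We may therefore apply the Berry--Esseen inequality conditionally on that group. By \eqref{loc}, this gives $Y(\hat t_n)/\omega_n\xrightarrow{d}N(0,1)$.

Since $\PP(\Omega\cap\tilde\Omega)\to1$, the same limit holds for $\{\log\hat m_A(\hat t_n)-\log m_A\}/\omega_n$. As $\omega_n\to0$, the delta method and Slutsky's theorem complete the proof. \qed

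\subsection{Proof of Theorem \ref{T3}}
By the Markov property and independence, the total variation distance between two laws of the data is at most $J$ times the distance between the corresponding laws of $Z_\tau$.

Let $\nu_0$ be a finitely supported signed measure on $S$, and set $\nu=\nu_0(I-\Pi)^k$. By \eqref{mom}, $|\nu|$ has a finite $p$th moment. Also,
\begin{equation}\label{gap}
\sum_z\nu(z)=0,\qquad\sum_zz\nu(z)=\{1-(m^*)^q\}^k\sum_zz\nu_0(z),
\end{equation}
and $m^*>1$ by (A1). Write $\nu^+$ and $\nu^-$ for the positive and negative parts of $\nu$, which have equal mass.

\medskip\noindent\emph{Part (i).} We choose $\nu_0$ so that $\sum_zz\nu_0(z)\ne0$ and $\nu$ has no mass at zero. If $\PP(\xi=0)=0$, take $\nu_0=\delta_{z_0}$. Otherwise, consider the bounded function $f(z)=(I-\Pi)^k(z,0)$. If $f(1)=0$, take $\nu_0=\delta_1$. If $f(1)\ne0$, take $\nu_0=f(1)\delta_z-f(z)\delta_1$, with $z$ so large that $zf(1)\ne f(z)$.

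By \eqref{gap}, the normalized measures $\nu^\pm/\|\nu^\pm\|$ are ancestor laws with different means. Lemma \ref{L7} gives the required bound on the distance.

\medskip\noindent\emph{Part (ii).} It suffices to find two laws in $\mathcal A(B)$ whose means differ by at least $ce^{-CK}$ and whose laws of $Z_\tau$ are within $1/(2J)$ in total variation. The laws of the data are then within $1/2$. Under at least one of them, any estimator errs by at least half the difference with probability at least $1/4$.

Let $b_0=\min(1,B-1)$. Choose $Q_0>e$ so that $5C_1/(Q-e)\le Q^{-1/2}$ for all $Q\ge Q_0$.

Suppose first that $Q\ge Q_0$. Take $k=\lceil4K\rceil\le5\log J$ and $\nu_0=\delta_{z_0}$. By \eqref{mom},
\[
\sum_zz^p|\nu(z)|\le z_0^p\{1+(\E\xi^p)^q\}^k .
\]
Let $\theta\le1$ be $b_0$ divided by the right side, and define
\[
\mu^\pm=(1-\theta\|\nu^\pm\|)\,\delta_1+\theta\nu^\pm\in\mathcal A(B).
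\]
By \eqref{gap}, the means differ by $\theta z_0\{(m^*)^q-1\}^k\ge ce^{-CK}$. Since $C_1k/\tau\le5C_1/(Q-e)\le Q^{-1/2}$, Lemma \ref{L7} gives
\[
\tfrac12\|(\mu^+-\mu^-)P^\tau\|\le\tfrac12Q^{-k/4}\le\frac1{2J}.
\]

If $Q<Q_0$, use $\delta_1$ and $(1-\theta)\delta_1+\theta\delta_2$ with $\theta=b_0/(2^pJ)$. Their distance is $\theta\le1/(2J)$, and their means differ by $\theta\ge cQ_0^{-K}$. \qed

\subsection{Proof of Corollary \ref{C}}
Theorem \ref{T1} shows that \eqref{new} is sufficient. If \eqref{new} fails, then $J_n\le(\tau_n+1)^A$ along a subsequence, for some fixed $A$. Passing to a further subsequence, either $\tau_n\to\infty$ or both $\tau_n$ and $J_n$ are bounded.

In the first case, Theorem \ref{T3}(i) with $k>2A$ gives two fixed ancestor laws with different means for which the distance between the laws of the data tends to zero. In the second case, the ancestor laws $\delta_1$ and $(\delta_1+\delta_2)/2$ give a distance of at most $1-2^{-J_n}$, which stays away from one. In neither case can an estimator be consistent under both laws.

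The lower bound on $\mathcal R$ is Theorem \ref{T3}(ii). When $K$ exceeds a sufficiently large constant, the upper bound follows from Theorem \ref{T1} with $\gamma=\gamma_0$, since $J\ge e^K$ and $m_A\le B$. For smaller $K$, the constant estimator $1$ suffices. \qed

\section{Discussion}\label{S5}
The sample mean needs to observe the rare environments that dominate the expected population. An estimator of $m_A$ does not, because the contribution of those environments is determined by analytic continuation from typical ones. This lowers the number of replicates required from exponential to superpolynomial in the first observed generation.

The results have some limits. The constants in the two exponents of Corollary \ref{C} do not match, and we have not optimized the numerical constants. The guarantees are asymptotic in character, and we have not studied the performance of \eqref{est} at the sample sizes of current PCR experiments. When \eqref{old} holds, the estimator of \citet{JV25} has error $J^{-1/2+o(1)}$, which is smaller than our bound, and it remains the natural choice.

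Finally, (A4) cannot simply be dropped from the lower bounds. In a known constant environment with finite variance, the average is consistent whenever $J\to\infty$. We do not know whether \eqref{new} remains necessary when $m$ is nonconstant but has a singular law.

\begin{thebibliography}{99}
\bibitem[Balanov et~al.(2026)]{BBE26}
Balanov, A., Bendory, T., and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

\bibitem[Barvinok(2016)]{B16}
Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

\bibitem[Ben Arous et~al.(2005)]{BBM05}
Ben Arous, G., Bogachev, L.~V., and Molchanov, S.~A. (2005). Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields}, 132:579--612.

\bibitem[Buraczewski and Damek(2022)]{BD22}
Buraczewski, D. and Damek, E. (2022). Limit theorems for supercritical branching processes in random environment. \emph{Bernoulli}, 28. arXiv:2007.00443.

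\bibitem[Demanet and Townsend(2019)]{DT19}
Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19:297--331.

\bibitem[Foguel(1976)]{F76}
Foguel, S.~R. (1976). More on the ``zero-two'' law. \emph{Proc. Amer. Math. Soc.}, 61:262--264.

\bibitem[Grama et~al.(2017)]{GLM17}
Grama, I., Liu, Q., and Miqueu, E. (2017). Harmonic moments and large deviations for a supercritical branching process in a random environment. \emph{Electron. J. Probab.}, 22:1--23.

\bibitem[Hanlon and Vidyashankar(2011)]{HV11}
Hanlon, B. and Vidyashankar, A.~N. (2011). Inference for quantitation parameters in polymerase chain reactions via branching processes with random effects. \emph{J. Amer. Statist. Assoc.}, 106:525--533.

\bibitem[Huang and Liu(2012)]{HL12}
Huang, C. and Liu, Q. (2012). Moments, moderate and large deviations for a branching process in a random environment. \emph{Stochastic Process. Appl.}, 122:522--545.

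\bibitem[Jiang and Vidyashankar(2025)]{JV25}
Jiang, X. and Vidyashankar, A.~N. (2025). Ancestral inference and learning for branching processes in random environments. arXiv:2501.16526.

\bibitem[Jiang and Vidyashankar(2026)]{JV26}
Jiang, X. and Vidyashankar, A.~N. (2026). Phase transitions for the ancestral limit in replicated branching processes in random environments. arXiv:2612.00563.

\bibitem[Kabluchko(2009)]{K09}
Kabluchko, Z. (2009). Limiting distributions for sums of independent random products. arXiv:0904.4127.

\bibitem[Ornstein and Sucheston(1970)]{OS70}
Ornstein, D. and Sucheston, L. (1970). An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. \emph{Ann. Math. Statist.}, 41:1631--1639.

\bibitem[Petrov(1975)]{P75}
Petrov, V.~V. (1975). \emph{Sums of Independent Random Variables}. Springer.

\bibitem[Vidyashankar and Li(2019)]{VL19}
Vidyashankar, A.~N. and Li, L. (2019). Ancestral inference for branching processes in random environments and an application to polymerase chain reaction. \emph{Stoch. Models}, 35:318--337.

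\bibitem[von Bahr and Esseen(1965)]{BE65}
von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303.

\bibitem[Wu and Yang(2020)]{WY20}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007.
\end{thebibliography}
\end{document}
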